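# Half a Dimension per Sender: Value of Information with Many Strategic Information Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several senders with quadratic costs observe a $p$-dimensional standard Gaussian state and commit to signaling policies. A receiver then estimates the state. We ask how much the receiver is guaranteed to learn, over all pure Nash equilibria in Borel policies, when the senders' biases are random.

Suppose the cost matrices of the $m$ senders are independent isotropic traceless Gaussian matrices, and $2\le m=o(p)$. We prove that the guaranteed reduction of the receiver's mean squared error, from its prior value $p$, is $(\frac12+o(1))m$ with high probability. Each sender is thus worth half of one dimension. In contrast, linear equilibria leave an error of only $O(p/m)$. The law extends to correlated senders with a well-conditioned correlation matrix. For $m=o(p^{1/3})$ it also extends to deterministic cost matrices under explicit moment conditions.

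When independent Gaussian biases are added to a common bias of bounded norm, we locate the worst equilibrium error by a spectral formula valid for every $m$. The number of senders needed to force full revelation can be constant, linear or exponential in $p$. Finally, consider any linear equilibrium with two senders, or one that every sender strictly prefers to full revelation. It is either weakly Pareto optimal for the senders among all policies, or dominated by another equilibrium.

## I. Introduction

A platform that wants to learn a complex state of affairs often depends on contributors who know it but have aims of their own. The usual remedy is to consult many contributors with different aims, in the hope that what one hides another will disclose. Velicheti, Bastopcu and Başar [1] modeled this as a game among senders with a Gaussian state and quadratic costs. They asked how diverse the senders should be, and how the amount of revealed information could be derived from a prior on their biases. They also asked what is lost by restricting attention to linear policies. This paper answers the first two questions for a high-dimensional state and an isotropic Gaussian prior on biases. The answers depend heavily on the third question.

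In Bayesian persuasion [2], a sender commits to a disclosure policy before the state is drawn. With one sender, a Gaussian state and quadratic costs, linear policies are optimal [3], [4]. This can fail if the receiver is not exactly Bayesian [5]. Witsenhausen's example [6] warns that it may also fail when there are several decision makers.

With several senders and finitely many states, Gentzkow and Kamenica [7] characterized equilibrium outcomes as those which no sender wants to refine. Ravindran and Cui [8] showed that zero-sum competition typically forces full revelation, and [9] studies the computation of equilibria. In the Gaussian setting, [10] studies affine equilibria among many strategic sensors. The closest work is [1]. It builds linear equilibria by letting each sender in turn disclose the remaining directions that it wants known. To our knowledge, no earlier work determines how the least informative equilibrium of this game, over all policies, depends on the number of senders.

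An example shows why the policy class matters. Split the state into two halves, $x=(x',x'')$. Suppose sender 1 gains from hiding $x'$ and loses equally from hiding $x''$, while sender 2 has the opposite interest. Every linear equilibrium then reveals at least $p/2$ dimensions. Now let both senders announce the unordered pair
$$\Big\{(x',x''),\ -\Big(\tfrac{\|x''\|}{\|x'\|}x',\ \tfrac{\|x'\|}{\|x''\|}x''\Big)\Big\}.$$
The two points are equally likely. Their difference has halves of equal length, so neither sender gains by saying which point is the true one. The receiver's estimate is the midpoint, whose mean squared length is $\mathrm{Var}\|x'\|\to\frac12$. The receiver knows the state up to one bit, yet its error falls only from $p$ to about $p-\frac12$.

Our main contribution is to show that this constant is general.

1. For independent isotropic traceless Gaussian cost matrices and $2\le m=o(p)$, the guaranteed value of information is $(\frac12+o(1))m$ with high probability (Theorem 1). Well-conditioned correlations among the senders do not change it. The theorem also has a deterministic version.
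2. For the same independent senders, the equilibrium of [1] leaves expected error $p2^{-m}$, and every linear equilibrium leaves error $O(p/m)$. Order $p$ senders are necessary and sufficient to force full revelation (Theorems 1 and 2).
3. With a bounded common bias, the worst error is governed, to first order, by the spectrum of the average cost matrix and the number $2\sqrt{(\ln m)/p}$ (Theorem 3).
4. For arbitrary quadratic costs, a linear equilibrium that all senders could strictly improve on by cooperating can also be strictly improved on by an equilibrium. This requires either $m=2$ or that every sender gains from it (Theorem 4).

Several tools are borrowed. That averaging over many coordinates relaxes incentive constraints is the idea of Jackson and Sonnenschein [11]. Our equilibrium uses Weyl's tube coordinates [12] and a standard Lagrangian certificate for nearest points on quadratic varieties [13]. Real solutions of traceless quadratic systems are studied in [14].

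Section II gives the model, and Section III proves the half-dimension law. Section IV adds a common bias, and Section V evaluates the results in examples. Section VI discusses linear policies, and Section VII concludes.

*Notations.* We write $V[v]=v^\top Vv$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The compression of a symmetric matrix $W$ to a subspace $T$ is $W_T$. The constant $C$ may change from line to line. We use the standard net bounds and Gaussian concentration inequalities in [15].

## II. System Model and Problem Formulation

There are $m\ge2$ senders and one receiver. All senders observe $x\sim\mathbb N(0,I_p)$, where $p\ge2$. They simultaneously commit to Borel policies $\eta_i:\mathbb R^p\to\mathbb R^p$. Any standard Borel message, such as a pair of points or an extra bit, can be encoded in $\mathbb R^p$.

The receiver knows the policies, sees $y=(\eta_1(x),\dots,\eta_m(x))$ and chooses $u\in\mathbb R^p$. The costs are
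$$J_r=\mathbb E\|x-u\|^2,\qquad J_i=\mathbb E\|Q_ix-u\|^2 .$$
The receiver therefore chooses $\hat x=\mathbb E[x\mid y]$. As in [1],
$$J_i=\mathrm{Tr}(Q_i^\top Q_i)+\mathbb E\,V_i[\hat x],\qquad V_i=I-Q_i-Q_i^\top .$$
We call $V_i$ the *cost matrix* of sender $i$. Every symmetric matrix arises in this way.

Let $e=x-\hat x$. Since $\mathbb E ee^\top=I-\mathbb E\hat x\hat x^\top$, the *gain* of sender $i$ over full revelation is $\mathbb E\,V_i[e]$.

An *equilibrium* is a pure Nash equilibrium among the senders. Let $J_r^*$ be the supremum of $J_r$ over all equilibria. The guaranteed *value of information* is
$$\mathrm{VoI}=p-J_r^*=\inf_{\text{equilibria}}\mathbb E\|\hat x\|^2 .$$
Revealing one coordinate has value 1.

Equilibria are governed by the closed symmetric cone
$$D=\{v\in\mathbb R^p:\ V_i[v]\ge0\text{ for all }i\}.$$
The next lemma is a version of the no-refinement principle of [7].

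**Lemma 1.**

(a) In every equilibrium, $e\in D$ almost surely.

(b) Suppose each level set of a policy $\eta$ lies in an affine subspace whose direction space is contained in $D$. Then $(\eta,\dots,\eta)$ is an equilibrium.

**Proof.** Let $\hat x'$ be the estimate under information finer than $y$. By orthogonality, the cost of sender $i$ changes by
$$\mathbb E\,V_i[\hat x'-\hat x].\tag{1}$$

(a) Let $U$ be a closed ball on which $V_i[\cdot]<0$. Let sender $i$ append the bit $\mathbf 1\{e\in U\}$, which is a function of $x$, to its message. When the bit is 1, the vector $\hat x'-\hat x=\mathbb E[e\mid y,\,e\in U]$ lies in $U$. When the bit is 0, $\hat x'-\hat x$ is zero or a multiple of that vector, because $\mathbb E[e\mid y]=0$. So (1) is negative unless $\mathbb P(e\in U)=0$. Countably many such balls cover the complement of $D$.

(b) After a unilateral deviation, the receiver still gets $\eta(x)$ from another sender. Both $\hat x$ and $\hat x'$ lie in the affine hull of the level set. Hence $\hat x'-\hat x\in D$, and (1) is nonnegative. ∎

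In a *linear equilibrium* all the $\eta_i$ are linear. Then $e=\Pi x$, where $\Pi$ is the orthogonal projection onto their common kernel $L$. Thus $J_r=\dim L$, and $L\subseteq D$ by Lemma 1(a).

It remains to specify the prior on biases.

**Definition 1.** A *Gaussian bias* is a centered isotropic Gaussian vector $G$ in the space of traceless symmetric $p\times p$ matrices, with variance $2/p$ along each direction of unit Frobenius norm.

This is a matrix from the Gaussian orthogonal ensemble with its trace removed. Its spectrum converges to the semicircle law on $[-2,2]$, and its extreme eigenvalues converge to $\pm2$. A sender with a traceless cost matrix wants some directions hidden and others known, and is indifferent between silence and full revelation.

## III. Information Revelation with Diverse Senders

In Subsections A to C, we let $p\to\infty$ with $2\le m=o(p)$, and
$$V_i=\sum_{j=1}^mA_{ij}G_j .\tag{2}$$
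Here the $G_j$ are traceless symmetric matrices. The deterministic matrix $A$ describes correlation among the senders, and we assume that $\|A\|$ and $\|A^{-1}\|$ are bounded. Independent senders correspond to $A=I$.

The idea is as follows. The variable $V_i[e]$ is nonnegative and has a small mean, so the inequalities defining $D$ act as equalities. The form $G_j[x]$ has variance about $2p$, and its gradient has squared length about $4p$. Satisfying one equality therefore costs a squared displacement of about $\frac12$. The main difficulty is to build a Bayesian posterior whose mean is this displacement.

### A. Regular families and typical states

For $\lambda\in\mathbb R^m$ and $z\in\mathbb R^p$, put
$$W_\lambda=\sum_j\lambda_jG_j,\qquad q(z)=(G_1[z],\dots,G_m[z]),\qquad \xi=\frac{q(x)}{\sqrt p},$$
$$\delta=\sqrt{\frac{m+\ln p}{p}},\qquad \tau=\max_{\|\lambda\|=1}\frac{|\mathrm{Tr}\,W_\lambda^3|}{p}.$$
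Note that $\delta\to0$.

**Definition 2.** The family $(G_j)$ is *$K$-regular*, where $K\ge1$, if every unit vector $\lambda$ satisfies
$$\|W_\lambda\|\le K,\qquad \big|\,\|W_\lambda\|_F-\sqrt p\,\big|\le K .$$

Constants below depend only on $K$ and on the bounds for $A$. For a regular family, $\tau=O(1)$.

**Lemma 2.** A family of $m\le p$ independent Gaussian biases is $20$-regular with probability at least $1-4e^{-p/2}$.

**Proof.** Take a $\frac12$-net of unit vectors $\lambda$ and a $\frac14$-net of unit vectors $v$, with at most $5^m9^p$ pairs in all. Each $W_\lambda[v]$ is centered Gaussian with variance at most $2/p$. All of them have modulus at most 5, except with probability at most $2\cdot45^pe^{-25p/4}\le2e^{-p/2}$. Passing from the nets to the spheres costs a factor 4, which gives the first condition.

The map $\lambda\mapsto W_\lambda$ is $\sqrt{2/p}$ times a standard Gaussian $N\times m$ matrix, where $N=p(p+1)/2-1$. The singular values of that matrix lie within $\sqrt m+\sqrt p$ of $\sqrt N$, except with probability $2e^{-p/2}$. This gives the second condition. ∎

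**Lemma 3.** Let the family be $K$-regular. Then
$$\mathbb E\|\xi\|^2=(2+o(1))m,\qquad \mathbb E\langle\lambda,\xi\rangle^6\le C\|\lambda\|^6.$$
Moreover, there is a constant $C_0=C_0(K)$ with the following property. For large $p$ there is a set $\mathcal X$ with $\mathbb P(x\notin\mathcal X)\le p^{-4}$ on which $\|x\|^2<2p$ and, for all unit vectors $\lambda,\mu$,
$$\|q(x)\|\le C_0\delta p,\qquad \big|\|W_\mu x\|^2-p\big|\le C_0\delta p,\qquad \big|W_\lambda[W_\mu x]\big|\le C_0(\tau+\delta)p .\tag{3}$$

**Proof.** The variable $\langle\lambda,\xi\rangle$ is a centered Gaussian quadratic form with variance $2\|W_\lambda\|_F^2/p$. The moment claims follow, using the equivalence of moments for such forms.

For $j=0,1,2,3$, consider the $j$-linear form
$$x^\top W_{\lambda_1}\cdots W_{\lambda_j}x-\mathrm{Tr}(W_{\lambda_1}\cdots W_{\lambda_j}).$$
At fixed unit arguments the matrix has norm at most $K^3$. By the Hanson–Wright inequality, the form exceeds $C\delta p$ in modulus with probability at most $2e^{-20(m+\ln p)}$, provided $C$ is large. Take a union bound over $\frac16$-nets, which contain at most $13^{3m}$ tuples. This bounds all four forms by $2C\delta p$ at all unit arguments, outside a set of probability $p^{-4}$.

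It remains to evaluate the traces. We have $\mathrm{Tr}\,W_\lambda=0$ and $\mathrm{Tr}\,W_\mu^2=p+O(\sqrt p)$. The trilinear form $\mathrm{Tr}(W_{\lambda_1}W_{\lambda_2}W_{\lambda_3})$ is symmetric, so it is $O(\tau p)$ by polarization. ∎

### B. Every equilibrium reveals half a dimension per sender

**Proposition 1.** For a $K$-regular family, $\mathrm{VoI}\ge(\frac12-o(1))m$.

**Proof.** Fix an equilibrium and let $S=\mathbb E\|\hat x\|^2$. Put $\ell=(p/m)^{1/4}$ and $\zeta=A^{-\top}\xi$. Define state-dependent multipliers by
$$\nu_i=\zeta_i\,\mathbf 1\{|\zeta_i|\le\ell,\ x\in\mathcal X\},\qquad \lambda=A^\top\nu .$$
Then $W_\lambda=\sum_i\nu_iV_i$.

Each $\zeta_i$ has a bounded fourth moment, and $\ell\to\infty$. Hence $\mathbb E\|\lambda-\xi\|^2=o(m)$. Since $W_\lambda[x]=\sqrt p\langle\lambda,\xi\rangle$ and $\lambda=0$ off $\mathcal X$, Lemma 3 gives
$$\mathbb E\,W_\lambda[x]=(2+o(1))m\sqrt p,\qquad \mathbb E\|W_\lambda x\|^2\le(2+o(1))mp .$$

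Now expand
$$W_\lambda[x]=W_\lambda[e]+2\hat x^\top W_\lambda x-W_\lambda[\hat x].$$
By Lemma 1(a), $W_\lambda[e]\le\ell\sum_iV_i[e]$. The matrices $V_i$ are traceless, so
$$\mathbb E\sum_iV_i[e]=-\mathbb E\sum_iV_i[\hat x]\le\Big\|\sum_iV_i\Big\|S\le C\sqrt m\,S .$$
Also $\|W_\lambda\|\le C\ell\sqrt m$. Taking expectations in the expansion and applying the Cauchy–Schwarz inequality, we get
$$(2+o(1))m\sqrt p\le2\sqrt{(2+o(1))mpS}+C\ell\sqrt m\,S .\tag{4}$$
If $S>m$, there is nothing to prove. Otherwise the last term is $o(m\sqrt p)$, and (4) gives $S\ge(\frac12-o(1))m$. The error terms do not depend on the equilibrium. ∎

### C. Achievability using nonlinear strategies

Let
$$M=\{z:\ q(z)=0,\ G_1z,\dots,G_mz\text{ are linearly independent}\}.$$
This is a smooth manifold of codimension $m$, and it is contained in $D$. Its normal space at $z$ is $N_z=\{W_\lambda z:\lambda\in\mathbb R^m\}$. Its tangent space $T_z=N_z^\perp$ contains $z$. Let $\Gamma(z)$ be the Gram matrix of $G_1z,\dots,G_mz$, and let $\mathcal H$ be surface measure on $M$.

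Put $r=C_0\delta$, so that $Kr\le\frac12$ for large $p$. Define
$$\Omega=\{(z,\lambda)\in M\times\mathbb R^m:\ \|z\|^2<2p,\ \|\lambda\|<r,\ \|W_\lambda\|<Kr\},\qquad \Phi(z,\lambda)=z+W_\lambda z .$$
The set $\Omega$ is invariant under $(z,\lambda)\mapsto(-z,-\lambda)$. On $\Omega$, define
$$d_\pm=\det\big(I\pm(W_\lambda)_{T_z}\big)>0,\qquad \theta=\frac{d_+-d_-}{d_++d_-}.$$

The *pairing policy* is the following. If $x=\Phi(z,\lambda)$ with $(z,\lambda)\in\Omega$, it sends the unordered pair
$$\{\Phi(z,\lambda),\Phi(-z,-\lambda)\}=\{W_\lambda z+z,\ W_\lambda z-z\}.$$
Otherwise it reveals $x$. The next lemma does not require regularity.

**Lemma 4.** The map $\Phi$ is injective on $\Omega$, and it is an equilibrium for all senders to use the pairing policy. Let $\varphi$ be the standard Gaussian density. In the coordinates $(z,\lambda)$, the law of $x$ on $\Phi(\Omega)$ has density
$$\rho(z,\lambda)=\varphi(\Phi(z,\lambda))\sqrt{\det\Gamma(z)}\;d_+\tag{5}$$
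with respect to $\mathcal H(dz)\,d\lambda$. At $x=\Phi(z,\lambda)$, the estimate satisfies
$$\|\hat x\|^2=\|W_\lambda z\|^2+\theta^2\|z\|^2\le\|x\|^2 .\tag{6}$$

**Proof.** Let $x=\Phi(z,\lambda)$. The function $v\mapsto\|x-v\|^2+W_\lambda[v]$ is strictly convex and is minimized at $z$. On $\{q=0\}$ it equals $\|x-v\|^2$. So $z$ is the unique point of $\{q=0\}$ nearest to $x$. Linear independence of the $G_jz$ then determines $\lambda$.

The differential of $\Phi$ is
$$(\dot z,\dot\lambda)\mapsto(I+W_\lambda)\dot z+W_{\dot\lambda}z.$$
It is block triangular with respect to $T_z\oplus N_z$, and its determinant has modulus $d_+\sqrt{\det\Gamma(z)}$. Thus $\Phi$ is a diffeomorphism onto an open set. This proves (5) and shows that the policy is Borel.

The two points of a pair differ by $2z\in D$. Lemma 1(b) therefore gives the equilibrium property.

Since $z\perp W_\lambda z$, both points have squared length $\|z\|^2+\|W_\lambda z\|^2$. The involution $(z,\lambda)\mapsto(-z,-\lambda)$ preserves $\mathcal H(dz)\,d\lambda$ and $\Gamma$, and it exchanges $d_+$ and $d_-$. By (5), the posterior odds of the two points are $d_+:d_-$. Hence $\hat x=W_\lambda z+\theta z$, which gives (6). ∎

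We bound the two terms of (6) in turn.

**Lemma 5.** Let the family be $K$-regular and let $p$ be large. Then every $x\in\mathcal X$ equals $\Phi(z,\lambda)$ for some $(z,\lambda)\in\Omega$, and
$$p\|\lambda\|^2\le(\tfrac14+C\delta)\|\xi\|^2,\qquad \|W_\lambda z\|^2\le(\tfrac14+C\delta)\|\xi\|^2 .$$

**Proof.** On the ball $\|\lambda\|\le r$, put
$$z(\lambda)=(I+W_\lambda)^{-1}x,\qquad f(\lambda)=x^\top(I+W_\lambda)^{-1}x.$$
Then $\|z(\lambda)-x\|=O(\delta\sqrt p)$. By (3), for every unit vector $\mu$,
$$\|W_\mu z(\lambda)\|^2=(1+O(\delta))p .\tag{7}$$
Differentiating, we find $\nabla f(\lambda)=-q(z(\lambda))$ and
$$\mu^\top\nabla^2f(\lambda)\mu=2\,(I+W_\lambda)^{-1}[W_\mu z(\lambda)]\ge(2-C\delta)p .$$

Let $\lambda$ minimize $f$ on the ball. Then $\langle\nabla f(\lambda),\lambda\rangle\le0$. Strong convexity gives
$$(2-C\delta)p\|\lambda\|^2\le\langle\nabla f(\lambda)-\nabla f(0),\lambda\rangle\le\|q(x)\|\,\|\lambda\| .$$
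This proves the first bound, and (7) gives the second.

By (3) we also get $\|\lambda\|<r$. The minimizer is therefore interior, so $q(z)=0$ for $z=z(\lambda)$. By (7), $z\in M$. Finally, $\|z\|^2\le\|x\|^2<2p$ and $\|W_\lambda\|\le K\|\lambda\|<Kr$. ∎

The second term of (6) is more delicate. Since $\|z\|^2\approx p$, we need the two points of a pair to be equally likely up to an error $o(\sqrt{m/p})$ in mean square. We first give a deterministic bound.

**Lemma 6.** For a $K$-regular family, $\mathbb E[\theta^2\|z\|^2\mathbf 1_{\mathcal X}]\le Cm^3(\tau+\delta)^2$.

**Proof.** Write $W=W_\lambda$, $T=T_z$ and $N=N_z$. Since $\theta=\tanh\big(\frac12\ln(d_+/d_-)\big)$,
$$|\theta|\le\Big|\sum_{k\text{ odd}}\frac{\mathrm{Tr}(W_T^k)}{k}\Big| .$$

For $k=1$, we have $\mathrm{Tr}\,W_T=-\mathrm{Tr}\,W_N$. Every vector of $N$ has the form $W_\mu z$. Using (3), (7) and $\|z-x\|=O(\delta\sqrt p)$, we get $\|W_N\|\le C(\tau+\delta)\|\lambda\|$. Hence $|\mathrm{Tr}\,W_T|\le Cm(\tau+\delta)\|\lambda\|$.

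For $k=3$, the subspace $T$ has codimension $m$, so
$$|\mathrm{Tr}(W_T^3)|\le|\mathrm{Tr}\,W^3|+3m\|W\|^3\le(\tau p+Cm)\|\lambda\|^3 .$$
The terms with $k\ge5$ sum to at most $Cp\|\lambda\|^5$. Since $\|\lambda\|<C_0\delta$, it follows that
$$|\theta|\le C(\tau+\delta)\|\lambda\|\,(m+p\|\lambda\|^2).$$
By Lemma 5, $\theta^2\|z\|^2\le C(\tau+\delta)^2\|\xi\|^2(m+\|\xi\|^2)^2$ on $\mathcal X$. Lemma 3 gives $\mathbb E\|\xi\|^6\le Cm^3$, which completes the proof. ∎

To reach every $m=o(p)$, we need cancellation in all the odd traces at once. For Gaussian biases we obtain it by conditioning on the point $z$ instead of on the state.

**Lemma 7.** Let the $G_j$ be independent Gaussian biases, and take $K=20$. Set $\theta=0$ off $\Phi(\Omega)$. Averaged over both the biases and the state, $\mathbb E\,\theta^2\le C\delta^4$.

**Proof.** *Step 1: reduction to a fixed point $z$.* We use the Kac–Rice formula [16, Ch. 6]. For every Borel $h\ge0$,
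$$\mathbb E\int_Mh(G,z)\,\mathcal H(dz)=\int_{z\ne0}\pi_z\,\mathbb E\Big[h(G,z)\,2^m\sqrt{\det\Gamma(z)}\ \Big|\ q(z)=0\Big]dz .\tag{8}$$
Here $\pi_z$ is the density at the origin of the nondegenerate Gaussian vector $q(z)$. In this finite-dimensional setting, (8) is the coarea formula for the two projections of the manifold $\{(G,z):z\neq0,\ q(z)=0\}$.

Fix $z\ne0$ and $\lambda$ with $0<\|\lambda\|<r$. Let $\mathbb E'$ denote expectation conditional on the vectors $G_1z,\dots,G_mz$, with $q(z)=0$. We will show that
$$\mathbb E'[\mathbf 1_\Omega\,d_+\theta^2]\le C\delta^4\,\mathbb E'[\mathbf 1_\Omega\,d_+].\tag{9}$$
The conditioning fixes $\Gamma(z)$ and $\varphi(\Phi(z,\lambda))$. So (5), (8) and (9) imply
$$\mathbb E\,\theta^2=\mathbb E\int_\Omega\theta^2\rho\le C\delta^4\,\mathbb E\int_\Omega\rho\le C\delta^4 .$$
The last step holds because $\int_\Omega\rho$ is the Gaussian measure of $\Phi(\Omega)$, by Lemma 4. In particular, we never need to evaluate the integral in (8).

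*Step 2: the conditional law.* Put $z_0=z/\|z\|$ and $b=W_\lambda z_0\in N_z$. Let $\mathcal U$ be the space of traceless symmetric matrices that annihilate $z$. Then
$$W_\lambda=H+bz_0^\top+z_0b^\top,$$
where $H$ is the orthogonal projection of $W_\lambda$ onto $\mathcal U$.

The vectors $G_jz$ depend only on the components of the $G_j$ orthogonal to $\mathcal U$. Under $\mathbb E'$, the matrix $H$ is therefore a centered isotropic Gaussian vector in $\mathcal U$, with variance $2\|\lambda\|^2/p$ in each direction. The vector $b$ and the space $T=T_z$ are fixed. Since $b\perp T$, we have $d_\pm=\det(I\pm H_T)$.

The only condition in $\Omega$ that is still random is $\|W_\lambda\|<Kr$. It defines a convex open set $\mathcal K\subset\mathcal U$. Conjugating by $I-2z_0z_0^\top$ changes the sign of $b$ and fixes $H$, so $\mathcal K=-\mathcal K$. We may assume that $\mathcal K$ is nonempty and that the other conditions in $\Omega$ hold, since otherwise (9) is trivial.

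*Step 3: a Poincaré inequality.* The symmetry $H\mapsto-H$ exchanges $d_+$ and $d_-$. With $F=\sqrt{d_+}-\sqrt{d_-}$, it gives
$$\mathbb E'[\mathbf 1_{\mathcal K}d_+\theta^2]=\mathbb E'\Big[\mathbf 1_{\mathcal K}\frac{(d_+-d_-)^2}{2(d_++d_-)}\Big]\le\mathbb E'[\mathbf 1_{\mathcal K}F^2].$$
An isotropic Gaussian law of variance $\sigma^2$, conditioned on a convex set, satisfies $\mathrm{Var}\,F\le\sigma^2\,\mathbb E\|\nabla F\|^2$ [17]. Our $F$ is odd, so
$$\mathbb E'[\mathbf 1_{\mathcal K}F^2]\le\frac{2r^2}{p}\,\mathbb E'\big[\mathbf 1_{\mathcal K}\|\nabla F\|_F^2\big].$$

Let $R$ equal $(I+H_T)^{-1}$ on $T$ and zero on $N_z$. The derivative of $\ln d_+$ in a direction $X\in\mathcal U$ is $\mathrm{Tr}(RX)$. Because $X$ is traceless, this equals $\mathrm{Tr}((R-I)X)$. On $\mathcal K$ we therefore have
$$\|\nabla\ln d_+\|_F^2\le\|R-I\|_F^2\le m+4K^2r^2p .$$
The same bound holds for $d_-$. Hence $\|\nabla F\|_F^2\le\frac12(d_++d_-)(m+4K^2r^2p)$.

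Using the symmetry once more, we obtain (9) with the constant $2r^2(m/p+4K^2r^2)=O(\delta^4)$. ∎

We can now state the main result.

**Theorem 1.** Let $p\to\infty$ with $2\le m=o(p)$. Let the cost matrices have the form (2), with $\|A\|$ and $\|A^{-1}\|$ bounded.

(a) If the $G_j$ are independent Gaussian biases, then
$$\frac{\mathrm{VoI}}{m}\longrightarrow\frac12\qquad\text{in probability.}$$

(b) If the $G_j$ are deterministic, traceless and $K$-regular for a fixed $K$, then
$$(\tfrac12-o(1))m\le\mathrm{VoI}\le(\tfrac12+o(1))m+Cm^3(\tau+\delta)^2 .$$
In particular, $\mathrm{VoI}=O(m^3)$. If also $m^3/p\to0$ and $m\tau\to0$, then $\mathrm{VoI}/m\to\frac12$.

**Proof.** The lower bounds follow from Proposition 1 and Lemma 2.

For the upper bounds, use the pairing policy with a regular family. We always have $\|\hat x\|\le\|x\|$. So the states outside $\mathcal X$ contribute at most $p^{-2}(\mathbb E\|x\|^4)^{1/2}=o(1)$ to $\mathbb E\|\hat x\|^2$. By (6) and Lemmas 3 and 5,
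$$\mathrm{VoI}\le(\tfrac12+o(1))m+\mathbb E_x\big[\theta^2\|z\|^2\mathbf 1_{\mathcal X}\big].$$
Lemma 6 now gives (b).

In case (a), the last term is at most $2p\,\mathbb E_x\theta^2$. By Lemma 7, the mean of this bound over the biases is
$$O(p\delta^4)=O\big((m+\ln p)^2/p\big)=o(m).$$
Markov's inequality and Lemma 2 complete the proof. ∎

The limit does not involve $A$. In this model, strongly correlated senders are worth as much as independent ones, provided $A$ stays well conditioned.

**Remark 1.** Under the pairing policy, the senders are indifferent about revealing more. The law does not depend on this indifference. Add $aI$ to every cost matrix, with $0<a=o(p^{-1/2})$. The policy remains an equilibrium, and any deviation that changes the estimate now strictly hurts the deviator. The right side of (4) increases by at most $2\ell map$. This is negligible if $\ell$ is taken to grow slowly enough, so Theorem 1 still holds.

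### D. Linear equilibria and full revelation

We now compare Theorem 1 with the linear theory. In our coordinates, the sequential algorithm of [1] starts from $L_0=\mathbb R^p$. It lets $L_i$ be the nonnegative eigenspace of $(V_i)_{L_{i-1}}$, and it returns the linear equilibrium that hides $L_m$.

**Theorem 2.** Let $V_1,\dots,V_m$ be independent Gaussian biases, for any $m,p\ge2$.

(a) The equilibrium returned by the sequential algorithm has expected error $p2^{-m}$.

(b) There is an absolute constant $C_1$ such that the following holds with probability at least $1-e^{-p}$. Every linear equilibrium has $J_r<C_1p/m$, and if $m\ge C_1p$, then every equilibrium is fully revealing.

**Proof.** (a) Given $L_{i-1}\ne\{0\}$, the compression of $V_i$ is almost surely nonsingular and has a symmetric law. Each step therefore halves the dimension in expectation.

(b) Let $k=\lceil C_1p/m\rceil$. By Lemma 1(a), it suffices to show that $D$ contains no subspace of dimension $k$. We may assume that $k\le p$. For $p\times k$ matrices $U$ and $U'$, put
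$$f(U)^2=\sum_i\|(U^\top V_iU)_-\|_F^2,\qquad g(U,U')^2=\sum_i\|U^\top V_iU'\|_F^2,$$
where the subscript denotes the negative part. We must show that $f(U)>0$ whenever $U$ has orthonormal columns.

Let $s=k\sqrt{m/p}$, so that $s^2\ge C_1k$. If $\|U\|,\|U'\|\le1$, then $f$ and $g$ are 1-Lipschitz functions of $(V_i)$, and $\mathbb Eg^2\le2s^2$. If $U$ has orthonormal columns, symmetry gives $\mathbb Ef^2\ge s^2/2$. Since $\mathrm{Var}f\le2/p$, we then have $\mathbb Ef\ge0.6s$ when $C_1$ is large. By Gaussian concentration, each of the events $\{f(U)<s/2\}$ and $\{g(U,U')>2s\}$ has probability at most $e^{-C_1pk/400}$.

In the operator norm, take a $\frac1{20}$-net of the matrices with orthonormal columns and a $\frac14$-net of the unit ball. They have at most $41^{pk}$ and $9^{pk}$ elements. For large $C_1$, with probability at least $1-e^{-p}$, we have $f\ge s/2$ on the first net and $g\le2s$ on pairs from the second.

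Since $g$ is the norm of a bilinear map, it follows that $g(U,U')\le4s\|U\|\|U'\|$ everywhere. If $U_0$ is the net point nearest to $U$, then
$$f(U)\ge f(U_0)-g(U-U_0,U)-g(U_0,U-U_0)\ge0.1s .\qquad∎$$

As a summary, the error left by independent Gaussian biases is as follows.

| Equilibria considered | Receiver's error |
|---|---|
| Sequential algorithm of [1] | $p2^{-m}$ in expectation |
| Worst linear equilibrium | $O(p/m)$ |
| Worst equilibrium, $m=o(p)$ | $p-(\frac12+o(1))m$ |
| Worst equilibrium, $m\ge C_1p$ | $0$ |

## IV. Senders with a Common Bias

We now let $V_i=\bar V+G_i$, where $\bar V$ is a deterministic symmetric matrix and the $G_i$ are independent Gaussian biases. Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of the average $\bar V_m=\frac1m\sum_iV_i$. Define
$$\kappa(t)=\max\{k\in\{0,\dots,p\}:\ \mu_1+\dots+\mu_k\ge kt\},\qquad t_m=2\sqrt{\frac{\ln m}{p}} .$$

**Theorem 3.** Fix $B>0$ and $\varepsilon\in(0,1)$. With probability tending to 1 as $p\to\infty$, uniformly over $m\ge2$ and $\|\bar V\|\le B$,
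$$\kappa(t_m+\varepsilon)-\varepsilon p\le J_r^*\le\kappa(t_m-\varepsilon)+1 ,$$
and $J_r^*=0$ if $\mu_1<t_m-\varepsilon$.

**Proof.** *Lower bound.* Let $k=\kappa(t_m+\varepsilon)$. Only the event $k>\varepsilon p$ matters. Let $\Pi$ project onto the top $k$ eigenvectors of $\bar V_m$.

Let all senders announce $\{x,x-2\Pi x\}$ when $\Pi x\in D$, and reveal $x$ otherwise. We call this the *reflection policy*. It is an equilibrium by Lemma 1(b). The reflection preserves the prior, so $e=\Pi x\,\mathbf 1\{\Pi x\in D\}$. With $v=\Pi x/\|\Pi x\|$, it follows that $J_r=k\,\mathbb P_x(v\in D)$.

Given $\bar V_m$, the variable $\bar V_m[v]$ has mean at least $t_m+\varepsilon$ and variance at most $2\|\bar V_m\|^2/k$. Also $\|\bar V_m\|\le B+3$ with probability tending to 1. So $\bar V_m[v]\ge t_m+\varepsilon/2$ except with probability $o(1)$.

The matrices $V_i-\bar V_m$ are jointly independent of $(\bar V_m,x)$. Given $v$, each $(V_i-\bar V_m)[v]$ is centered Gaussian with variance at most $2/p$. The probability that any of them is below $-t_m-\varepsilon/2$ is at most
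$$me^{-p(t_m+\varepsilon/2)^2/4}\le e^{-p\varepsilon^2/16}.$$
Thus $\mathbb P(v\notin D,\ k>\varepsilon p)\to0$, and Markov's inequality gives the lower bound.

*Upper bound.* We claim that, with probability tending to 1,
$$\bar V_m[v]\ge(t_m-\varepsilon)\|v\|^2\quad\text{for all }v\in D .\tag{10}$$
This is immediate if $t_m\le\varepsilon$.

Otherwise $m$ is exponentially large in $p$, and $\|\bar V_m-\bar V\|\le\varepsilon/4$ with probability tending to 1. Let $t=\min(t_m,B+1)$, and consider the first $m'=\lfloor e^{t^2p/4}\rfloor$ senders. For large $p$, concentration gives $\mathbb P(\|G_i\|>B+5)\le e^{-p(B+2)^2/4}$. So all their biases have norm at most $B+5$, with probability tending to 1.

For a fixed unit vector $v$,
$$m'\,\mathbb P\big(G_1[v]\le-t+\varepsilon/2\big)\ge e^{3\varepsilon^2p/16-o(p)} .$$
Hence the probability that no $i\le m'$ satisfies $G_i[v]\le-t+\varepsilon/2$ is doubly exponentially small. Take a union bound over a net of mesh $\varepsilon/(8(B+5))$, which has $e^{O(p)}$ points. With probability tending to 1, every unit vector $v$ then has some $i$ with $G_i[v]\le-t+3\varepsilon/4$.

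A unit vector $v\in D$ therefore satisfies $\bar V[v]\ge t-3\varepsilon/4$. If $t=B+1$, no such vector exists. If $t=t_m$, this gives (10).

Now let $E=\mathbb E ee^\top$ in any equilibrium. Then $0\preceq E\preceq I$, and Lemma 1(a) and (10) give
$$\mathrm{Tr}(\bar V_mE)\ge(t_m-\varepsilon)\mathrm{Tr}\,E.$$
If $\mu_1<t_m-\varepsilon$, this forces $E=0$. If $k=\lfloor\mathrm{Tr}\,E\rfloor\ge1$, apply Ky Fan's maximum principle to $kE/\mathrm{Tr}\,E$. It gives $\mu_1+\dots+\mu_k\ge k(t_m-\varepsilon)$, so $k\le\kappa(t_m-\varepsilon)$. ∎

When $\bar V=0$ and $m\to\infty$ with $m=o(p)$, these two bounds are uninformative. That critical case is the one resolved by Theorem 1.

## V. Examples

*1) How many senders are needed?* Let the ideal action of sender $i$ be $Q_ix$, where $Q_i=\beta I-\frac\sigma2G_i$ and the $G_i$ are independent Gaussian biases. Here $\beta$ measures average alignment with the receiver, and $\sigma>0$ measures diversity. Both are fixed as $p\to\infty$. Then $V_i=(1-2\beta)I+\sigma G_i$. Dividing by $\sigma$ does not change the equilibria, and there are three regimes.

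- If $\beta>\frac12$, put $c=(2\beta-1)\sqrt m/\sigma$ for fixed $m$. By Theorem 3 and the semicircle law, full revelation is forced with high probability when $c>2$. When $c<2$,
$$\frac{J_r^*}{p}\to\frac1{2\pi}\int_w^2\sqrt{4-s^2}\,ds,\quad\text{where }w\in(-2,2)\text{ solves }\int_w^2(s-c)\sqrt{4-s^2}\,ds=0 .$$
The threshold is thus $4\sigma^2/(2\beta-1)^2$ senders, and more diversity hurts the receiver.
- If $\beta=\frac12$, Theorems 1 and 2 apply. The threshold has order $p$, and $\sigma$ is irrelevant.
- If $\beta<\frac12$, Theorem 3 gives an abrupt transition at $(\ln m)/p=(1-2\beta)^2/(4\sigma^2)$. At any fixed distance below it, $J_r^*=p-o(p)$ with high probability. At any fixed distance above it, $J_r^*=0$ with high probability. Here more diversity helps.

*2) A deterministic game.* Let $p=2n$ and
$$V_1=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix},\qquad V_2=\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}.$$
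Here $W_\lambda^2=\|\lambda\|^2I$, so the family is 1-regular and $\tau=0$. By Theorem 1(b), $\mathrm{VoI}\to1$. Every linear equilibrium reveals at least $n$ dimensions, because $V_1$ has only $n$ nonnegative eigenvalues.

## VI. Discussion on Linear Policies

A worst-case analysis invites the objection that the senders might settle on a linear equilibrium anyway. The next result shows that they often have a reason not to. It holds for arbitrary cost matrices and in every dimension.

**Theorem 4.** Consider a linear equilibrium. Assume that $m=2$, or that every sender has a positive gain in it. If some policy profile gives every sender a strictly larger gain, then so does some equilibrium.

**Proof.** Let $\Pi$ project onto the hidden subspace $L$, and put $\tilde V_i=V_i-\Pi V_i\Pi$. Let $E$ be the error covariance of the better profile. Since $\Pi V_i\Pi\succeq0$ and $E\preceq I$,
$$\mathrm{Tr}(\tilde V_iE)\ge\mathrm{Tr}(V_iE)-\mathrm{Tr}(V_i\Pi)>0 .$$
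We first find finitely many vectors $v_j$ such that
$$V_i[v_j]>0\quad\text{and}\quad\sum_j\tilde V_i[v_j]>0\qquad\text{for all }i,j.\tag{11}$$

Suppose $m=2$. The joint range of two real quadratic forms is a convex cone [18]. So a single vector $v$ has $\tilde V_i[v]=\mathrm{Tr}(\tilde V_iE)$ for both $i$, and $V_i[v]\ge\tilde V_i[v]>0$.

Suppose instead that all gains are positive. Each $V_i$ is then positive semidefinite and nonzero on $L$. So some $l\in L$ has $V_i[l]>0$ for all $i$. Write $E=\sum_jz_jz_j^\top$, and take the vectors $z_j\pm sl$ with $s$ large. They satisfy (11), because $\tilde V_i[l]=0$ gives
$$\tilde V_i[z_j+sl]+\tilde V_i[z_j-sl]=2\tilde V_i[z_j].$$

After a small perturbation, the points $\pm v_j$ are distinct. Let $Z$ be the union of balls centered at these points, each of Gaussian measure $\epsilon$. For small $\epsilon$, the balls are disjoint and lie in $D$. Let all senders announce whether $x\in Z$. They then send $\{x,-x\}$ if it is, and $(I-\Pi)x$ if it is not. This is an equilibrium by Lemma 1(b).

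The vector $\tilde x=\mathbf 1\{x\notin Z\}(I-\Pi)x$ is a function of the message. So the gain of sender $i$ is $\mathbb EV_i[x-\tilde x]-\mathbb EV_i[\hat x-\tilde x]$. The first term equals
$$\mathrm{Tr}(V_i\Pi)+\mathbb E\big[\mathbf 1_Z\tilde V_i[x]\big]=\mathrm{Tr}(V_i\Pi)+2\epsilon\sum_j\tilde V_i[v_j]+o(\epsilon).$$
On $Z$ we have $\hat x=\tilde x=0$. Off $Z$, with $\alpha=\mathbb P(x\in Z\mid(I-\Pi)x)$,
$$\hat x-\tilde x=-\frac{\mathbb E[\mathbf 1_Z\Pi x\mid(I-\Pi)x]}{1-\alpha}.$$
This vanishes if $\Pi=0$. Otherwise $\alpha\to0$ uniformly as $\epsilon\to0$, and $\mathbb E\|\hat x-\tilde x\|^2=O(\mathbb E\alpha^2)=o(\epsilon)$. By (11), every sender is strictly better off for small $\epsilon$. ∎

The hypothesis cannot be dropped for three senders. In the plane, let $V_i=\frac14I+R_i$, where the $R_i$ are reflections in three lines at angles of $60^\circ$. Then $D=\{0\}$, so every equilibrium is fully revealing. Yet silence would give each sender a gain of $\frac12$.

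The incentive to leave the linear class can be large. Take independent Gaussian biases with $m$ fixed and $p\to\infty$. Let $\Pi$ project onto the positive eigenspace of $\bar V_m$. By the semicircle law and the independence used in Theorem 3, with high probability
$$\mathrm{Tr}(V_i\Pi)=\Big(\frac4{3\pi}+o(1)\Big)\frac p{\sqrt m}.$$
The form $V_i[\Pi x]$ has standard deviation $O(\sqrt p)$, so the reflection policy gives every sender this gain asymptotically. By Theorem 2, linear equilibria give gains of $O(p/m)$. Hence, once $m$ exceeds an absolute constant, all senders prefer this one equilibrium to every linear equilibrium. It leaves the receiver an error of about $p/2$.

## VII. Conclusion and Future Direction

We have computed how much competition guarantees a receiver who estimates a high-dimensional Gaussian state. With isotropic traceless Gaussian cost matrices and $m=o(p)$, each sender is worth half a dimension. Linear equilibria, in contrast, suggest that a constant number of senders reveals almost everything. A common bias can lower the number of senders needed for full revelation to a constant, or raise it to an exponential in $p$.

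Several questions remain open. For $m$ proportional to $p$, we have not determined the limiting error or the exact threshold for full revelation. We do not know the limit in Theorem 1(b) when the third moments do not vanish, or whether the bound $O(m^3)$ can be improved to $O(m)$. Mixed strategies and senders with private observations are also outside our analysis.
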